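# The Exact Minimum Width for the Universal Property of Zero-Padded Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully convolutional network accepts inputs of every spatial size, so one may ask how many channels make it universal regardless of size. Hwang and Kang showed that $c_x+c_y+2$ channels suffice for uniform approximation with $c_x$ input and $c_y$ output channels. We determine the optimal number for every pair $(c_x,c_y)$, in every spatial dimension, for a class of activation functions containing the commonly used ones. It is $c_x+c_y$ if $c_y\le c_x$, and $c_y$ if $c_y>2c_x$. In the remaining range it is $2c_x$, unless the activation function is monotone and a Radon–Hurwitz condition holds, in which case it is $2c_x+1$. At this width, a single network can approximate unrelated targets on any finite collection of input sizes.

**Keywords:** Convolutional Neural Network, Universal Approximation, Minimum Width

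## 1. Introduction

Convolutional neural networks (CNNs) for segmentation, denoising and similar tasks return an output with the spatial shape of the input. Such a network has no fully connected layer, and the same weights are routinely applied to images of different sizes. Its width is its number of channels.

Hwang and Kang (2022) proved that zero padding makes these networks universal among all continuous shape-preserving maps. They found the optimal depth for one-dimensional inputs, and they gave the size-independent width bound $c_x+c_y+2$ (their Theorem 16). The optimal size-independent width $c_{\min}$ was left undetermined. This paper determines it for inputs with at least two pixels. The contributions are as follows.

- We prove that
$$
c_{\min}=\begin{cases}c_x+c_y & \text{if } c_y\le c_x,\\ 2c_x+\kappa & \text{if } c_x<c_y\le 2c_x,\\ c_y & \text{if } c_y>2c_x,\end{cases}\tag{1}
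$$
with an explicit $\kappa\in\{0,1\}$. The value of $\kappa$ can differ between monotone activation functions, such as ReLU, and non-monotone ones, such as GELU.
- We prove the upper bound in a stronger form: one set of weights serves finitely many input sizes, with an arbitrary target for each.
- We prove the lower bound even when the weights may depend on the size. Apart from the term $\kappa$, it holds for every continuous activation function.

## 2. Related Works

For multilayer perceptrons (MLPs) from $\mathbb R^n$ to $\mathbb R^m$, width $n+m$ suffices with ReLU (Hanin and Sellke, 2017), and $n+m+2$ suffices with general activation functions (Kidger and Lyons, 2020). Hwang (2023) connected the problem with approximation by embeddings. He obtained the bound $\max(2n+1,m)$, plus at most two neurons depending on the activation function.

On the other side, Johnson (2019) derived lower bounds by approximating networks with injective maps, and Li et al. (2023) used stable self-intersections. The closest result to our lower bound is due to Chu and Weinkove (2026). They showed that monotone activation functions need width $n+\min(n,m)$ if $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^n$, which happens only for $n\in\{2,3,4,7,8\}$. Our problem requires arbitrarily large $n$. We keep their parity argument but replace the projective space by a manifold modeled on Mahowald's (1977) construction of the elements $\eta_j$.

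For CNNs, Zhou (2020) treated scalar outputs, while Petersen and Voigtlaender (2020) and Lin et al. (2022) treated equivariant targets. The revised version of Hwang and Kang (2022) extends the bound $c_x+c_y+2$ to all spatial dimensions. This is the best earlier bound we know for arbitrary targets. We use their observation that zero-padded shifts generate all matrix units, which also appears in recent work on convolutional flows (arXiv:2612.39034). Stier (2026) pointed out that zero padding obstructs the usual linearization of the activation function, and he added a mask channel to repair this. Lemma 2 below needs no extra channel.

## 3. Notation and Definition

Limits of functions are locally uniform. Composition is continuous with respect to such limits. We write $\pi_m$ for the projection onto the first $m$ coordinates.

- **Grid:** Fix $r\ge1$. A grid is a box $G=[1,d_1]\times\dots\times[1,d_r]\subset\mathbb Z^r$, with $|G|$ pixels. A tensor $x\in\mathbb R^{c\times G}$ has channels $x^1,\dots,x^c$ and pixel values $x_p\in\mathbb R^c$. We set $x_p=0$ for $p\notin G$.

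- **Convolutional Layer:** Matrices $W_j$, $j\in\{-1,0,1\}^r$, and a bias $b$ define the map $(Cx)_p=\sum_jW_jx_{p+j}+b$ on every grid. The layer is *pointwise* if $W_j=0$ for $j\ne0$. The one-channel shift by one pixel in the positive direction of axis $i$ is denoted by $U_i$.

- **CNN:** A CNN is a composition $C_N\circ\sigma\circ\dots\circ\sigma\circ C_1$ with $N\ge2$. It has *width* $c$ if each hidden layer has at most $c$ channels.

- **Activation Function:** We call $\sigma$ *admissible* if it is continuous, non-affine and $C^2$ outside a finite set, and if it is monotone in case it is piecewise linear. Examples are ReLU, leaky ReLU, sigmoid, tanh, softplus, ELU, GELU, SiLU, sine and non-affine polynomials.

- **Reachable Map:** Let $\mathcal M_w$ be the closure of the set of compositions of affine self-maps of $\mathbb R^w$ and the map $y\mapsto(\sigma(y_1),y_2,\dots,y_w)$. For $n\le w$, a map from a closed ball in $\mathbb R^n$ to $\mathbb R^w$ is *reachable* if it is a limit of maps $x\mapsto\Phi(x,0)$ with $\Phi\in\mathcal M_w$. A number $w\ge\max(n,m)$ *suffices for* $(n,m)$ if the maps $x\mapsto\pi_m\Phi(x,0)$ are dense in $C(\mathbb R^n,\mathbb R^m)$.

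- **Radon–Hurwitz Number:** For odd $u$ and $0\le b\le3$, put $\rho(2^{4a+b}u)=8a+2^b$.

- **Double Cover:** A double cover $\tilde Z\to Z$ has a deck involution $\tau$ and an associated line bundle $\lambda$. Sections of the $k$-fold sum $k\lambda$ are the odd maps $\tilde Z\to\mathbb R^k$. If $Z$ is a closed $k$-manifold, the cover is *essential* if $\mathsf w_1(\lambda)^k[Z]=1$, where $\mathsf w_i$ denotes the Stiefel–Whitney classes. Equivalently, a generic section of $k\lambda$ has an odd number of zeros. In bundle formulas, an integer stands for a trivial bundle.

## 4. Main Theorem

### 4.1 Problem Formulation

Let $\mathcal G$ be a finite set of grids. Width $c$ is *universal on* $\mathcal G$ if, for all compact sets $K_G\subset\mathbb R^{c_x\times G}$, all continuous maps $f_G:K_G\to\mathbb R^{c_y\times G}$ and every $\epsilon>0$, there is one CNN $g$ of width $c$ with
$$\max_{G\in\mathcal G}\ \sup_{x\in K_G}\|g(x)-f_G(x)\|<\epsilon .$$
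Let $c_{\min}$ be the least width that is universal on every finite set of grids having at least two pixels each. The one-pixel grid is left out because a CNN on it is just an MLP.

We call $(c_x,c_y)$ *exceptional* if $c_x<c_y\le2c_x$ and
$$(2c_x-c_y)\,d<\rho(c_xd+1)\quad\text{for some integer }d\ge2.\tag{2}$$
This always holds for $c_y=2c_x$. Otherwise it is a finite check, since $\rho(t)\le2\log_2t+2$.

### 4.2 Lemmas

For a one-channel convolution $T$, let $D(T)$ be the layer that applies $T$ to channel 1 and fixes the other channels. A layer with $c$ input and $c$ output channels is *basic* if it is pointwise or of the form $D(T)$.

**Lemma 1** *Let $c\ge2$ and let $\mathcal G$ be finite. Every tuple of invertible affine maps of the spaces $\mathbb R^{c\times G}$, $G\in\mathcal G$, is realized by one composition of basic layers.*

**Proof** All operators below are tuples indexed by $\mathcal G$. Let $\Gamma$ be the group of linear tuples $L$ such that both $L$ and $L^{-1}$ are products of bias-free basic layers.

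**Step 1.** Let $T=tI+\sum_i(a_iU_i+b_iU_i^T)$ be invertible, with all $a_i,b_i>0$. We claim that $D(T)\in\Gamma$. On each grid, $T$ is diagonally conjugate to a symmetric matrix. Hence $q(T)=0$ for a polynomial $q$ with simple real roots, and $T^{-1}=p(T)$ with $\deg p<\deg q$. For large $M$, the polynomial $p+Mq$ has only real roots. So $T^{-1}$ is a scalar multiple of a product of convolutions $T-t_jI$.

**Step 2.** Let $E(A)$ be the map that adds $Ax^2$ to $x^1$. The set $\{A:E(A)\in\Gamma\}$ is an additive group containing $\mathbb RI$. It is stable under left multiplication by each $T$ from Step 1, because $D(T)E(A)D(T)^{-1}=E(TA)$. Each of $U_i$ and $U_i^T$ is a difference of two such $T$. Hence the set contains the algebra generated by the shifts.

The operators $P=\prod_i(I-U_iU_i^T)$ and $P'=\prod_i(I-U_i^TU_i)$ project onto the first and last pixels. Therefore $P'\big(\prod_iU_i^{d_i-1}\big)P$ is a matrix unit on the grid with sides $d_1,\dots,d_r$ and vanishes on every other grid. Multiplying it on both sides by powers of the $U_i^T$ gives all matrix units of that grid.

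After permuting channels, we obtain in $\Gamma$ every transvection between two different channels of one grid. Commutators give the remaining transvections. Thus $\Gamma\supset\prod_GSL(\mathbb R^{c\times G})$.

**Step 3.** Put $H=\sum_ia_i(U_i+U_i^T)$ with $a_i>0$. Its largest eigenvalue on $G$ is simple and equals $\mu_G=2\sum_ia_i\cos\frac{\pi}{d_i+1}$. Choose the $a_i$ so that these numbers are distinct. Let $\chi_G(t)$ be the determinant of $D(tI-H)$ on $G$.

The functions $\chi_G'/\chi_G$ are linearly independent, because the largest pole in a nontrivial combination cannot cancel. Hence the map
$$(t_1,\dots,t_{|\mathcal G|})\mapsto\Big(\sum_j\log\chi_G(t_j)\Big)_{G\in\mathcal G},\qquad t_j>\max_G\mu_G,$$
has an invertible Jacobian somewhere. The group of determinant tuples of $\Gamma$ is therefore open, and it contains all positive tuples. For $t$ just below $\mu_G$, we have $\chi_G(t)<0$, and $\chi_{G'}(t)>0$ whenever $\mu_{G'}<\mu_G$. These sign vectors form a triangular system, so they generate all sign vectors. Thus $\Gamma=\prod_GGL(\mathbb R^{c\times G})$.

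Finally, conjugating a nonzero bias by $\Gamma$ gives every translation that is nonzero on each grid. Any translation is a sum of two of these. ∎

**Lemma 2** *Let $\sigma$ be continuous, with $\sigma'(\alpha)\ne0$ at some point $\alpha$, and let $c\ge2$. If $c|G|$ suffices for $(c_x|G|,c_y|G|)$ for each $G\in\mathcal G$, then width $c$ is universal on $\mathcal G$.*

**Proof** Put $A_h(t)=\alpha+ht$ and $B_h(t)=(t-\sigma(\alpha))/(h\sigma'(\alpha))$. Then $B_h\circ\sigma\circ A_h\to\mathrm{id}$ as $h\to0$. Let $\mathcal C$ be the set of uniform limits on $\bigsqcup_GK_G$ of CNNs of width $c$ with $c$ output channels. It contains $x\mapsto(x,0)$ and is closed under applying $\sigma$.

Choose an invertible pointwise linear layer $R$ whose matrix sends $(1,\dots,1)$ to $(0,1,0,\dots,0)$. For a basic layer $L$ and a CNN $g$ with $c$ output channels,
$$(L\circ R\circ B_h)\circ\sigma\circ(A_h\circ R^{-1}\circ g)\longrightarrow L\circ g .$$
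The constant term of $R\circ B_h$ lies in channel 2, which the off-center weights of $L$ do not read. So $L\circ R\circ B_h$ has a spatially constant bias and is a convolutional layer. Also, $A_h\circ R^{-1}$ merges with the last layer of $g$. Hence $\mathcal C$ is closed under applying basic layers. By Lemma 1 and density, it is closed under applying any affine tuple.

Now place $A_h$ before $\sigma$ and $B_h$ after it, on all coordinates of all grids except one chosen coordinate. In the limit, $\sigma$ acts on that coordinate alone. We can therefore apply any element of $\mathcal M_{c|G|}$ on $G$ while fixing the other grids. Treat the grids in turn, and discard the surplus output channels. ∎

The next lemma is a version of the diffeomorphism approximation of Hwang (2023). We prove it by a Lie bracket argument of the kind used by Cuchiero et al. (2020).

**Lemma 3** *Let $\sigma$ be admissible and not piecewise linear, and let $w\ge\max(n,2)$. Every $C^1$ embedding of a closed ball of $\mathbb R^n$ into $\mathbb R^w$ is reachable. In particular, $\mathcal M_w$ contains all diffeomorphisms of $\mathbb R^w$, and all maps $y\mapsto(u(y_1),y_2,\dots,y_w)$ with $u$ continuous and nondecreasing.*

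**Proof** Let $\mathfrak g$ be the set of smooth vector fields $V$ such that, for every compact $K$,
$$\inf_{\Phi\in\mathcal M_w}\ \sup_K\|\Phi-\mathrm{id}-hV\|=o(|h|)\qquad(h\to0).$$
This set is closed under scalar multiples, linear changes of coordinates, and limits that are smooth. By Euler's method, the flow of $V\in\mathfrak g$ is approximated by $\mathcal M_w$ on any compact set on which it is defined. Composing two flows, and taking their commutator, shows that $\mathfrak g$ is a Lie algebra.

It contains the affine fields. Choose $\alpha$ near which $\sigma$ is $C^2$, with $\sigma'(\alpha)\sigma''(\alpha)\ne0$. Then
$$B_h\sigma A_h(t)=t+h\frac{\sigma''(\alpha)}{2\sigma'(\alpha)}t^2+o(h),$$
so $y_1^2\partial_1\in\mathfrak g$. We have
$$[y_2^k\partial_1,\,y_1^2\partial_1]=2y_1y_2^k\partial_1,\qquad[y_2^k\partial_1,\,y_1y_2\partial_1]=y_2^{k+1}\partial_1,$$
$$[y_2^k\partial_1,\,y_1\partial_2]=y_2^k\partial_2-ky_1y_2^{k-1}\partial_1.$$
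By induction, $\mathfrak g$ contains all fields $y_2^k\partial_1$ and $y_2^k\partial_2$. Their linear conjugates span the polynomial fields, so $\mathfrak g$ contains every smooth field.

We may assume that the embedding $e$ is smooth and that the ball is centered at $0$. The isotopy $e(0)+(e(tx)-e(0))/t$ joins an affine embedding to $e$. By isotopy extension, it is induced by a compactly supported time-dependent vector field. Freezing this field on short time intervals approximates the isotopy by a composition of flows. ∎

**Lemma 4** *Let $\sigma$ be admissible and $w\ge2$. For every continuous $H:\mathbb R^{w-1}\to\mathbb R$, the map $(y',y_w)\mapsto(y',H(y'))$ lies in $\mathcal M_w$. Consequently, if a map $g$ into $\mathbb R^{w-1}$ is reachable for some continuous activation function, then $(g,0)$ is reachable for $\sigma$.*

**Proof** If $\sigma$ is not piecewise linear, set $y_w$ to zero and apply Lemma 3 to the shear by a smooth approximation of $H$.

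Otherwise $\sigma$ is monotone. Magnifying a breakpoint and normalizing by affine maps gives $t\mapsto\max(t,at)$ with $0\le a<1$. Its iterates converge to ReLU. We can therefore replace $y_w$ by $\max(y_w,\ell(y'))$ or $\min(y_w,\ell(y'))$ for any affine $\ell$. Hanin and Sellke (2017) proved that the functions obtained from an affine function by finitely many such steps are dense in the continuous functions on every compact set.

For the last assertion, evaluate the other activation function in the last coordinate and then move the value into place. ∎

### 4.3 The Upper Bound for the Width

**Proposition 5** *For admissible $\sigma$, the number $w$ suffices for $(n,m)$ if $w\ge n+m$ or $w\ge\max(2n+2,m)$.*

**Proof** In the first case, keep the input and write the $m$ outputs one at a time by Lemma 4.

In the second case, pad the target with zeros to $w$ components. On a given ball, Whitney's theorem approximates the first $w-1\ge2n+1$ components by an embedding $e$. By Lemma 3 for the activation function $t^2$, followed by Lemma 4, the map $(e,0)$ is reachable. The last component equals $H\circ e$ for some continuous $H$, and Lemma 4 writes it. ∎

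To reach width $2n$, we factor maps through the fold $F(y)=(|y_1|,y_2,\dots,y_w)$.

**Lemma 6** *If $\sigma$ is admissible and not monotone, then $F\in\mathcal M_w$ for $w\ge2$.*

**Proof** After replacing $\sigma$ by $-\sigma$ if necessary, there are $a<b<a'$ with $\sigma(b)>\max(\sigma(a),\sigma(a'))$. By Sard's theorem, choose a level $\beta$ strictly between these two values such that $\sigma$ is $C^2$ with nonzero derivative near each preimage of $\beta$. Let $(s_1,s_2)$ be the component of $\{\sigma>\beta\}$ containing $b$.

For small $\eta$, the function $\sigma$ maps an interval ending at $s_1$ increasingly onto $[\beta-\eta,\beta]$. It maps an interval starting at $s_2$ decreasingly onto the same set. So for each $\delta>0$ there is a continuous nondecreasing $u$ with
$$\min\big(\sigma(u(t)),\beta\big)=\beta-\max(|t|-\delta,0)\qquad(|t|\le\eta).$$
Lemma 3 supplies $u$ and $\min(\cdot,\beta)$ in the first coordinate. Let $\delta\to0$ and rescale. ∎

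**Lemma 7** *Let $\sigma$ be admissible and not monotone, and let $g:S^n\to\mathbb R^w$ be a smooth immersion with $w\ge n+2$. Let $\Gamma_+,\Gamma_-\subset S^n$ be disjoint closed $j$-dimensional submanifolds with $2j+2\le n$. Suppose that whenever two distinct points have the same image, one lies in $\Gamma_+$ and the other in $\Gamma_-$. Then $g$ is reachable on every closed ball $B\subset\mathbb R^n\subset S^n$.*

**Proof** Remove a small open disc whose closure misses $B\cup\Gamma_+\cup\Gamma_-$, leaving a closed disc $D$. Since $2j+2\le n$, any two embeddings of $\Gamma_+\sqcup\Gamma_-$ in the interior of $D$ are ambient isotopic. So there are coordinates $\xi$ identifying $D$ with the unit ball such that $\pm\xi_1>0$ on $\Gamma_\pm$.

The disc $E=\{\xi_1=0\}$ contains no double point. Hence $g(E)$ has a tubular chart $(\xi,u)\in\mathbb R^n\times\mathbb R^{w-n}$ in which $g(D)$ is given by $|\xi|\le1$, $u=0$. In this chart, take a smooth convex body $Q\subset\{u_1\ge0\}$ that meets $\{u_1=0\}$ exactly in $g(E)$.

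Join $Q$ to a distant half-space by a thin tube. The tube can avoid $g(D)$ by general position, since $n+1<w$. With corners rounded, the union is a boundary connected sum of a half-space and a ball. Shrinking the ball and retracting the tube gives a diffeomorphism $\Phi$ of $\mathbb R^w$ that carries the union onto $\{y_1\le0\}$.

Thus $h=\Phi\circ g$ satisfies $h_1\ge0$ on $D$, with equality exactly on $E$. In particular $dh_1=0$ on $E$, so
$$e=(\operatorname{sgn}(\xi_1)\,h_1,\ h_2,\dots,h_w)$$
is a $C^1$ immersion. It is injective, because $h$ is injective on each closed half of $D$ and the sign of $e_1$ distinguishes the open halves. Since $g=\Phi^{-1}\circ F\circ e$, Lemmas 3 and 6 finish the proof. ∎

**Proposition 8** *For admissible $\sigma$, the number $2n$ suffices for $(n,m)$ in each of the following cases:*

1. *$\sigma$ is not monotone, $n\ge2$ and $m\le2n$;*
2. *$m>n\ge4$ and $2n-m\ge\rho(n+1)$.*

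**Proof** Restrict the target to a ball and extend it to $S^n$.

**Case 1.** Pad the target to $\mathbb R^{2n}$ and approximate it by an immersion with finitely many double points and no triple points. Apply Lemma 7 with $j=0$.

**Case 2.** Put $k=2n-m$, and approximate the target by a generic smooth map $f:S^n\to\mathbb R^m$. We study its double points, in the manner of Melikhov (2004).

**Step 1.** The set $\Delta_f=\{(x,y):x\ne y,\ f(x)=f(y)\}$ is a $k$-manifold with a free involution. We show that it admits an odd map to $S^{k-1}$. This means that $k\lambda$ has a nowhere zero section over each component $M$ of the quotient.

There is no obstruction if $M$ is noncompact. If $M$ is closed, the only obstruction is the twisted Euler class, which lies in a group isomorphic to $\mathbb Z$ or $\mathbb Z/2$. It vanishes on the double cover, so twice the class is zero. It can therefore be nonzero only if $\mathsf w_1(\lambda)^k[M]=1$.

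Suppose that this happens. The classifying map $M\to\mathbb{RP}^k$ of $\lambda$ then has degree one mod 2. The manifold of unordered pairs in $S^n$ has stable tangent bundle $n+n\lambda$, and $M$ is a component of the zero set of a section of $m\lambda$. So the stable normal bundle of $M$ is $(m-n)\lambda$. The Pontryagin–Thom construction gives a stable map
$$S^n\to(\mathbb{RP}^k)^{(m-n)\lambda}$$
to the Thom space, nonzero on $H_n(\,\cdot\,;\mathbb Z/2)$. By Atiyah (1961), the dual of the target is the Thom spectrum of $-(m-n)\lambda-T\mathbb{RP}^k=1-(n+1)\lambda$. The dual map sends this spectrum to a sphere, with odd degree on each fiber.

We use two theorems of Adams (1962, 1963, 1965). First, if the sphere bundle of a vector bundle over a finite complex maps to a sphere with odd degree on each fiber, then an odd multiple of the bundle is fiber homotopy trivial. Second, the reduced $J$-group of $\mathbb{RP}^k$ is a 2-group, in which $t\lambda$ vanishes exactly when $k<\rho(t)$. Together they give $k<\rho(n+1)$, contrary to the hypothesis.

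**Step 2.** Melikhov (2017, Theorem 1(c)) proved the following. Suppose that $m\ge n$, $2(m+k)\ge3(n+1)$ and $3n-2m\le k$. Then a generic smooth map $f$ from a compact $n$-manifold to $\mathbb R^m$ lifts to a smooth embedding in $\mathbb R^m\times\mathbb R^k$, provided that $\Delta_f$ admits an odd map to $S^{k-1}$. These hypotheses hold here, so $f$ lifts to an embedding $S^n\to\mathbb R^{2n}$.

The normal Euler class of this embedding is zero, so it has a nowhere zero normal field. We apply the compression theorem (Rourke and Sanderson, 2001). It states that a compact $n$-manifold embedded in $\mathbb R^v\times\mathbb R$, $v>n$, with such a field can be moved by an arbitrarily $C^0$-small isotopy so that it projects to an immersion in $\mathbb R^v$. We obtain an embedding $(g,h)$ in which $g:S^n\to\mathbb R^{2n-1}$ is an immersion and $\pi_mg$ is close to $f$.

After a small perturbation, $g$ is self-transverse and has no triple points. Its double points then form a closed 1-manifold in $S^n$. From each pair, put the point with the larger value of $h$ in $\Gamma_+$ and the other in $\Gamma_-$. Lemma 7 with $j=1$ shows that $g$ is reachable for the activation function $t^2$. By Lemma 4, $(g,0)$ is reachable for $\sigma$. ∎

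### 4.4 The Lower Bound for the Width

The monotone case of the following lemma is known (Johnson, 2019; Chu and Weinkove, 2026).

**Lemma 9** *Let $\sigma$ be continuous and $w\ge\max(n,m)$. Every MLP $\mathbb R^n\to\mathbb R^m$ of width $w$ is a limit of maps $\pi_m\circ e$ with $e:\mathbb R^n\to\mathbb R^{w+1}$ continuous and injective. If $\sigma$ is monotone, $w+1$ can be replaced by $w$.*

**Proof** Pad all layers to dimension $w$ and perturb the affine maps to be invertible. If $\sigma$ is monotone, replace it by the strictly monotone function $\sigma(t)\pm\eta t$. In general, add one coordinate $s$, initially zero, and replace each scalar activation by the injective map $(y_i,s)\mapsto(\sigma(y_i)+\eta s,\ y_i)$. Let $\eta\to0$. ∎

An *$(n,m,k)$-obstruction* consists of an essential double cover $\tilde Z$ of dimension $k$ and smooth maps $\phi:\tilde Z\to\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R^m$ such that, for all $z\in\tilde Z$,
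$$\phi(z)\ne\phi(\tau z),\qquad f(\phi(z))=f(\phi(\tau z)),\qquad\operatorname{im}df_{\phi(z)}+\operatorname{im}df_{\phi(\tau z)}=\mathbb R^m.$$
It is enough to construct $f$ near $\phi(\tilde Z)$. The next lemma extends the parity argument of Chu and Weinkove from spheres to essential covers.

**Lemma 10** *The map $f$ of an $(n,m,k)$-obstruction is not a limit of maps $\pi_m\circ e$ with $e:\mathbb R^n\to\mathbb R^{m+k}$ continuous and injective.*

**Proof** Write $J_z=df_{\phi(z)}$. For $u\in\mathbb R^m$, put
$$x(z,u)=\phi(z)+J_z^T(J_zJ_z^T+J_{\tau z}J_{\tau z}^T)^{-1}u,\qquad x'(z,u)=x(\tau z,-u).$$
Then $f(x)-f(x')=u+O(|u|^2)$ uniformly in $z$. Choose $\delta>0$ such that, for $|u|\le\delta$, we have $x\ne x'$ and the error term is at most $\delta/3$.

Suppose that $|\pi_me-f|<\delta/3$ at all these points. The quotient of $\tilde Z\times\{|u|\le\delta\}$ by $(z,u)\mapsto(\tau z,-u)$ is a compact $(m+k)$-manifold, and $e(x)-e(x')$ is a section of $(m+k)\lambda$ over it. Let $s$ be a generic section of $k\lambda$ over $Z$. The section $(u,s(z))$ has an odd number of zeros, all transverse. The linear homotopy between these two sections has no boundary zero, because its first $m$ components differ from $u$ by less than $\delta$. So $e(x)-e(x')$ vanishes somewhere, and $e$ is not injective. ∎

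**Lemma 11** *If $n<m\le2n$ and $k=2n-m<\rho(n+1)$, then an $(n,m,k)$-obstruction exists.*

**Proof** Take the standard sphere $\tilde Z=S^k\subset\mathbb R^n$, with tubular neighborhood $S^k\times\mathbb R^{n-k}$. Let $\nu$ be the bundle over $\mathbb{RP}^k$ whose fiber at $\{z,-z\}$ is the direct sum of the normal spaces at $z$ and $-z$. Then $\nu\cong(n-k)(1+\lambda)$, and
$$T\mathbb{RP}^k\oplus\nu\cong(n+1)\lambda+(n-k-1).$$
The Hurwitz–Radon theorem gives a bilinear map $\mathbb R^{k+1}\times\mathbb R^{n+1}\to\mathbb R^{n+1}$ without zero divisors. This map trivializes $(n+1)\lambda$, so $T\mathbb{RP}^k\oplus\nu$ is trivial of rank $m$.

By Hirsch (1959), whenever $TZ\oplus\nu$ is trivial of rank $m>\dim Z$, the manifold $Z$ immerses in $\mathbb R^m$ with normal bundle $\nu$. Let $\iota$ be such an immersion of $\mathbb{RP}^k$. Define $f(z,v)=\iota([z])+v$, where $v$ is placed in the summand of $\nu$ belonging to $z$. The derivatives of $f$ at $z$ and $-z$ together span the tangent space and both summands. ∎

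The next two lemmas produce obstructions in arbitrarily high dimension.

**Lemma 12** *If $n\ge4$ is a power of two, then some closed $(n-1)$-manifold $Z$ has an essential double cover and immerses in $\mathbb R^n$.*

**Proof** Put $N=n/2$. Let $\gamma$ be the bundle over the space of $N$-point subsets $S$ of the open upper half-plane whose fiber at $S$ is $\mathbb R^S$.

**Step 1.** At the prime 2, the Thom spectrum of $\gamma-N$ is the Brown–Gitler spectrum $B(N/2)$ (Brown and Peterson, 1978). Its Thom class maps $B(N/2)_j(X')$ onto $H_j(X';\mathbb Z/2)$ for every CW complex $X'$ and every $j\le N+1$ (Brown and Gitler, 1973). Apply this to the fundamental class of $\mathbb{RP}^N$. The Pontryagin–Thom construction gives a closed $N$-manifold $X$, a smooth family of $N$-point sets $S(y)$, $y\in X$, and a line bundle $\mu$ on $X$, such that
$$TX\oplus\gamma\text{ is stably trivial},\qquad a^N[X]=1\quad\text{for }a=\mathsf w_1(\mu).$$

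Wu's formula gives $\big(\mathrm{Sq}(b)\,\mathsf w(\gamma)\big)[X]=b[X]$ for every inhomogeneous class $b$. For $b=a+a^2+a^4+\cdots$ we have $\mathrm{Sq}(b)=a$. Since $N$ is a power of two, it follows that $a\,\mathsf w_{N-1}(\gamma)[X]=1$. Let $Y\subset X$ be the zero set of a generic section of $\mu$. Then
$$TY\oplus\gamma\oplus\mu\text{ is stably trivial},\qquad\mathsf w_{N-1}(\gamma)[Y]=1.\tag{3}$$

**Step 2.** Consider the $n$-manifold
$$\Omega=\{(y,\theta,t):y\in Y,\ \theta\in(S^1)^{S(y)},\ t>0\},\qquad T\Omega=TY\oplus\gamma\oplus1.$$
Let $\mathcal P$ be the space of real polynomials of degree less than $n$. Evaluation is a real isomorphism $\mathcal P\to\mathbb C^{S(y)}$, because a real polynomial vanishing on $S(y)$ also vanishes on its conjugate. Let $A(y,\theta,t)\in\operatorname{End}(\mathcal P)$ correspond to multiplication by $(\theta_p-t)_{p\in S(y)}$. It is invertible unless $t=1$.

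Restricting $A$ to lines defines a section of $\operatorname{Hom}(\lambda,\mathcal P)\cong n\lambda$ over $\Omega\times\mathbb P(\mathcal P)$, where $\lambda$ is the tautological line bundle. Its zero set is compact. After a compactly supported generic perturbation, the zero set is a closed $(n-1)$-manifold $Z$.

Since $T\mathbb P(\mathcal P)\oplus1\cong n\lambda$, the bundle $TZ$ is stably isomorphic to $TY\oplus\gamma$. By (3), $TZ\oplus\mu$ is stably trivial. It is trivial because its rank exceeds $\dim Z$. Hirsch's theorem immerses $Z$ in $\mathbb R^n$.

**Step 3.** The number $\mathsf w_1(\lambda)^{n-1}[Z]$ is the mod 2 degree of $Z\to\mathbb P(\mathcal P)$. Computed at the line of constant polynomials, it is the number of zeros mod 2 of a generic perturbation of the section $(\theta_p-t)_p$ of $\mathbb C\otimes\gamma$ over $\Omega$.

This section vanishes exactly on $\{\theta=1,\ t=1\}\cong Y$. Its normal derivative $(v,s)\mapsto(iv_p-s)_p$ is injective, with cokernel $\gamma/\mathbb R\mathbf 1$. The number of zeros mod 2 is the top Stiefel–Whitney number of this cokernel, namely $\mathsf w_{N-1}(\gamma)[Y]=1$. ∎

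Unlike a sphere, the cover $\tilde Z$ need not embed in $\mathbb R^n$. We therefore immerse it and construct $f$ across the self-intersections.

**Lemma 13** *If a closed $(n-1)$-manifold $Z$ with an essential double cover immerses in $\mathbb R^n$, then an $(n,m,n-1)$-obstruction exists for every $m\le n$.*

**Proof** We construct $\phi$ and a local diffeomorphism $f$ near $\phi(\tilde Z)$, with $\phi(z)\ne\phi(\tau z)$ and $f\phi=f\phi\tau$. The map $\pi_mf$ then handles every $m\le n$.

**Step 1.** Extend the immersion to a local diffeomorphism on a neighborhood of the zero section of its normal bundle. Lifting to the double cover gives a $\tau$-invariant local diffeomorphism from an $n$-manifold $\tilde V\supset\tilde Z$ to $\mathbb R^n$. Let $\phi$ be a generic $C^1$-small perturbation of it.

For $z\in\tilde Z$, let $\psi_z$ be the germ at $\phi(z)$ of $\phi\tau\phi^{-1}$, where the local inverse sends $\phi(z)$ to $z$. Its inverse is $\psi_{\tau z}$, and its derivative is close to the identity. We take the perturbation so small that any product of at most $n$ of these derivatives has a positive definite symmetric part.

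Form a graph with vertex set $P=\phi(\tilde Z)$ and one edge from $\phi(z)$ to $\phi(\tau z)$ for each point $\{z,\tau z\}$ of $Z$. *Every component is a tree with at most $n$ edges.* Indeed, a subgraph with $l$ edges and $v$ vertices, none isolated, depends on $l(n-1)$ parameters. It imposes $n(2l-v)$ independent equations on the values of $\phi$ at $2l$ distinct points. By multijet transversality, it does not occur if $l(n-1)<n(2l-v)$. This excludes cycles, including loops, and it excludes trees with $n+1$ edges. In particular, $\phi(z)\ne\phi(\tau z)$.

**Step 2.** Let $x_0\in P$, and let its tree have vertices $x_0,\dots,x_l$. Composing germs along the path from $x_0$ to $x_i$ gives diffeomorphisms $\Psi_i:O_0\to O_i$ between small disjoint neighborhoods. If $O_0$ is small enough, each $d\Psi_i^{-1}$ has a positive definite symmetric part, and the following holds:

$(*)$ *If $z\in\tilde Z$ and $\phi(z)\in O_i$, then $\psi_z$ is a germ of $\Psi_j\Psi_i^{-1}$ for some $x_j$ adjacent to $x_i$.*

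This is because, by compactness, every such $z$ is close to one of the finitely many preimages of $x_i$ in $\tilde Z$.

By $(*)$, the tree of a point of $P\cap O_0$ is a copy of a subtree of the tree of $x_0$. Hence the set $P_l$ of points whose tree has at least $l$ edges is compact. Also $P_{n+1}=\emptyset$ and $P_1=P$.

**Step 3.** A *formal solution* is a pair $s=(f,\omega)$ defined near $P$, where $f$ is a continuous $\mathbb R^n$-valued function and $\omega$ is a continuous $\mathbb R^n$-valued 1-form that is invertible at each point. It is *invariant* if $\psi_z^*s=s$ as germs for all $z\in\tilde Z$. It is *holonomic* on an open set if $f$ is smooth and $\omega=df$ there.

An invariant formal solution exists. For charts as in Step 2, take a bump function $\chi\ge0$ compactly supported in $O_0$, with $\chi(x_0)>0$. By $(*)$, the form equal to $(\Psi_i^{-1})^*(\chi\,dy)$ on each $O_i$, and to zero elsewhere, is invariant. Wherever it is nonzero, it has a positive definite symmetric part. So a finite sum $\omega$ of such forms is invertible near $P$, and we take $s=(0,\omega)$.

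**Step 4.** We use the relative local h-principle for immersions near a polyhedron of positive codimension (Eliashberg and Mishachev, 2002, Theorem 7.2.1). Cutting off the homotopy that it provides gives this statement:

*Let $L$ be a compact subset of an embedded hypersurface, and let a formal solution defined near $L$ be holonomic near a compact set $C$. Then it can be changed within an arbitrarily small neighborhood of $L$, and away from $C$, so that it becomes holonomic near $L$.*

Suppose that $s$ is invariant and holonomic near $P_{l+1}$, where $l\ge1$. The points of $P_l$ near which it is not holonomic form a compact set, and their trees have exactly $l$ edges. Cover this set by finitely many open balls $B$, each centered at such a point $x_0$ and with $\bar B\subset O_0$. We treat the sets $L=P_l\cap\bar B$ one at a time. Let $C$ be the union of the sets already treated and the part of $P_l$ outside the balls. Inductively, $s$ is holonomic near $C$.

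The tree of each point of $L$ is a full copy of the tree of $x_0$. So $L$ lies in an embedded sheet of $\phi(\tilde Z)$, and $\Psi_i^*s=s$ for all $i$ near some compact neighborhood $L'\subset O_0$ of $L$. In particular, $s$ is holonomic near the compact set
$$C'=\bigcup_i\Psi_i^{-1}\big(C\cap\Psi_i(L')\big).$$
Apply the h-principle inside $L'$ and away from $C'$. Transport the change to each $O_i$ by $\Psi_i$. The result is invariant by $(*)$, and it is holonomic near $C\cup L$.

After all the balls are treated, $s$ is holonomic near $P_l$. Downward induction on $l$ gives an invariant solution that is holonomic near $P$. Its first component is the required $f$. ∎

**Proposition 14** *Let $\sigma$ be continuous. Suppose that width $c$ is universal on each single grid with at least two pixels. Then $c\ge c_y$ and $c\ge c_x+\min(c_x,c_y)$. If $\sigma$ is monotone and $(c_x,c_y)$ is exceptional, then $c\ge2c_x+1$.*

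**Proof** On a grid with $d$ pixels, a CNN of width $c$ is an MLP of width $cd$. Ignoring surplus inputs and outputs, MLPs of width $cd$ are therefore dense in $C(\mathbb R^n,\mathbb R^m)$ for all $n\le c_xd$ and $m\le c_yd$.

The range of such an MLP lies in an affine subspace of dimension at most $cd$. A target taking $c_yd+1$ affinely independent values forces $c\ge c_y$.

Next, take a power of two $n\ge4$ so large that $d=\lceil n/c_x\rceil\ge2c_x$, and put $m=\min(c_yd,n)$. Lemmas 12 and 13 give an $(n,m,n-1)$-obstruction. By Lemmas 9 and 10, MLPs of width $n+m-2$ cannot approximate its map $f$. Since $n\ge c_xd-(c_x-1)$, we obtain
$$cd\ \ge\ n+m-1\ \ge\ \big(c_x+\min(c_x,c_y)\big)d-(2c_x-1).$$
As $2c_x-1<d$ and $c$ is an integer, $c\ge c_x+\min(c_x,c_y)$.

Finally, let $\sigma$ be monotone, take $d$ as in (2), and put $n=c_xd$ and $m=c_yd$. By Lemmas 9, 10 and 11, MLPs of width $2n$ are not dense. Hence $c>2c_x$. ∎

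### 4.5 The Minimum Width for the Universal Property

The upper and lower bounds now agree.

**Theorem 15** *For every admissible $\sigma$, every spatial dimension $r$ and all $c_x,c_y\ge1$,*
$$
c_{\min}=\begin{cases}c_x+c_y & \text{if } c_y\le c_x,\\ 2c_x+\kappa & \text{if } c_x<c_y\le 2c_x,\\ c_y & \text{if } c_y>2c_x,\end{cases}
$$
*where $\kappa=1$ if $\sigma$ is monotone and $(c_x,c_y)$ is exceptional, and $\kappa=0$ otherwise. Every smaller width already fails on some single grid.*

**Proof** Proposition 14 gives the lower bounds and the last assertion. For the upper bounds, we check the hypothesis of Lemma 2 on a grid with $d\ge2$ pixels. Put $n=c_xd$ and $m=c_yd$.

If $c=c_x+c_y$, then $cd=n+m$. If $c=\max(2c_x+1,c_y)$, then $cd\ge\max(2n+2,m)$. So Proposition 5 covers the first case, the third case, and the second case with $\kappa=1$.

It remains to treat the second case with $\kappa=0$, where $cd=2n$. If $\sigma$ is not monotone, apply Proposition 8(1). Otherwise the pair is not exceptional. Then $c_x<c_y<2c_x$, so $c_x\ge2$ and $n\ge4$. The failure of (2) says that $2n-m\ge\rho(n+1)$, and Proposition 8(2) applies. ∎

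**Remark 16** Some values are listed below. The pair $(3,5)$ is exceptional, since $d=5$ gives $5<\rho(16)=9$.

| $(c_x,c_y)$ | (1,1) | (1,2) | (3,1) | (3,3) | (3,4) | (3,5) | (3,64) |
|---|---|---|---|---|---|---|---|
| Bound of Hwang and Kang | 4 | 5 | 6 | 8 | 9 | 10 | 69 |
| $c_{\min}$ for ReLU, tanh | 2 | 3 | 4 | 6 | 6 | 7 | 64 |
| $c_{\min}$ for GELU, SiLU | 2 | 2 | 4 | 6 | 6 | 6 | 64 |

**Remark 17** The lower bounds use only that the layers are affine, so larger kernels do not change $c_{\min}$. The upper bound $c_x+c_y$ also allows the one-pixel grid. Now let $\sigma$ be merely continuous, non-affine, and continuously differentiable with nonzero derivative at some point. Then $n+m+2$ suffices for $(n,m)$ by Kidger and Lyons (2020), and Lemma 2 gives $c_{\min}\le c_x+c_y+1$. By Proposition 14, this is within one channel of optimal when $c_y\le c_x$.

## 5. Conclusion

We determined the least number of channels that makes zero-padded CNNs universal independently of the input size, and showed that at this width one network can serve finitely many sizes at once. Among admissible activation functions, the answer depends only on whether the function is monotone. Two questions are not settled here: the minimum for an arbitrary prescribed grid, which may be smaller, and the depth required at the minimum width.

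## References

J. F. Adams. Vector fields on spheres. *Ann. of Math.* 75, 1962.

J. F. Adams. On the groups J(X), I and II. *Topology* 2, 1963, and 3, 1965.

M. F. Atiyah. Thom complexes. *Proc. London Math. Soc.* 11, 1961.

E. H. Brown and S. Gitler. A spectrum whose cohomology is a certain cyclic module over the Steenrod algebra. *Topology* 12, 1973.

E. H. Brown and F. P. Peterson. On the stable decomposition of $\Omega^2S^{r+2}$. *Trans. Amer. Math. Soc.* 243, 1978.

B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

C. Cuchiero, M. Larsson, and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2, 2020.

Y. Eliashberg and N. Mishachev. *Introduction to the h-Principle*. AMS, 2002.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

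M. W. Hirsch. Immersions of manifolds. *Trans. Amer. Math. Soc.* 93, 1959.

G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.

G. Hwang and M. Kang. Universal property of convolutional neural networks. arXiv:2211.09983, 2022. Revised as *Universal approximation property of fully convolutional neural networks with zero padding*.

J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.

P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.

L. Li, Y. Duan, G. Ji, and Y. Cai. Minimum width of leaky-ReLU neural networks for uniform universal approximation. arXiv:2305.18460, 2023.

T. Lin, Z. Shen, and Q. Li. On the universal approximation property of deep fully convolutional neural networks. arXiv:2211.14047, 2022.

M. Mahowald. A new infinite family in ${}_2\pi_*^s$. *Topology* 16, 1977.

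S. A. Melikhov. Sphere eversions and realization of mappings. *Proc. Steklov Inst. Math.* 247, 2004.

S. A. Melikhov. Lifting generic maps to embeddings. arXiv:1711.03518, 2017.

P. Petersen and F. Voigtlaender. Equivalence of approximation by convolutional neural networks and fully-connected networks. *Proc. Amer. Math. Soc.* 148, 2020.

C. Rourke and B. Sanderson. The compression theorem I. *Geom. Topol.* 5, 2001.

J. Stier. Trading width for depth: exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.

*Universal approximation by neural flows with separation structure.* arXiv:2612.39034, 2026.

D.-X. Zhou. Universality of deep convolutional neural networks. *Appl. Comput. Harmon. Anal.* 48, 2020.
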